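# The exact cost of making an accurate classifier adversarially robust

Claude

*Autonomous unpublished manuscript*

**Abstract.** Głuch and Urbanke showed that unlabeled data suffice to turn a classifier $f$ on $\mathbb R^d$ with risk $R(f)$ into one whose expected adversarial risk at radius $\epsilon$ is at most $2AR(\frac{d\epsilon}{2\alpha})+2R(f)+O(\alpha)$. Here $AR(\cdot)$ is the optimal adversarial risk. Robust self-training gives $AR(\epsilon)+2R(f)$. We improve on both bounds by determining all pairs $(a,b)$ for which $a\,AR(\epsilon)+b\,R(f)$ can be guaranteed. The answer is an explicit region that does not depend on $d$. It contains $(1+\frac1{8\eta},1+\eta)$ for every $\eta>0$, and its best diagonal point is $a=b=(12+5\sqrt5)/19\approx1.22$. We also find the exact minimax adversarial risk. Given finitely many samples and some slack in the radius, the construction is a linear program, and we prove matching bounds on its sample complexity in the noiseless case.

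## 1 INTRODUCTION

A classifier can be right on almost all natural inputs and still be wrong on a small perturbation of each of them (Szegedy et al., 2014). One response is to keep the classifier as a black box and build a robust one on top of it. *Randomized smoothing* (Cohen et al., 2019) does this, but it does not control the accuracy of the result.

Głuch and Urbanke (2020) gave a construction that controls both accuracy and robustness. It takes majority votes of the black box $f$ over the cells of a random partition, weighted by the unlabeled data distribution. Their main result (Theorem 2 there) is that for every $\alpha>0$ the output $g$ satisfies
$$\mathbb E\,AR(g,\epsilon)\le 2S(d\epsilon/\alpha)+2R(f)+O(\alpha).\tag{1}$$
The separation function $S(s)$ is the mass that must be deleted to put the classes at distance $s$, and the optimal adversarial risk is $AR(\epsilon)=S(2\epsilon)$. For data on a manifold they replace $d$ by the intrinsic dimension. They ask whether the dependence on the dimension can be improved.

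A second approach is *robust self-training* (Carmon et al., 2019; Uesato et al., 2019), which labels the data with $f$ and then minimizes the adversarial risk. Attias et al. (2022) analyze it without distributional assumptions. Over all classifiers the minimization can be done by *adversarial pruning* (Yang et al., 2020; Bhattacharjee and Chaudhuri, 2020). With unlimited unlabeled data, the triangle inequality gives
$$AR(g,\epsilon)\le AR(\epsilon)+2R(f).\tag{2}$$
This is the strongest general guarantee we know of, so we treat (2) as the bound to beat.

Recent work addresses neighboring questions. Montasser (2026) and Hanneke and Shaeiri (2026) sharpen the sample complexity of robustly learning VC classes from labeled data. Lange et al. (2026) learn robust classifiers under Gaussian inputs. They also describe a recently announced distribution-free "testable sanitization" procedure, which is fast but loses a factor $\sqrt d$ in the radius. Closest in spirit is Blanc (2026), who shows that randomized hypotheses halve the optimal error when training labels are corrupted. That result concerns noise at training time rather than perturbations at test time. This leaves the following question:

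*Given a classifier $f$ and unlabeled data, what is the smallest adversarial risk that can be guaranteed in terms of $R(f)$ and $AR(\epsilon)$?*

**Our contributions:** We answer this question exactly. Theorems 1 and 2 characterize the pairs $(a,b)$ for which
$$\mathbb E\,AR(g,\epsilon)\le a\,AR(\epsilon)+b\,R(f)$$
is achievable. The pair $(1,2)$ from (2) is one endpoint of the optimal curve. The curve passes through $(\frac87,\frac97)$, and along it $b$ tends to $1$.

Theorem 3 gives the exact minimax risk under the assumptions $AR(\epsilon)\le\sigma$ and $R(f)\le\delta$. For small $\sigma,\delta$ it equals $\delta+\sqrt{\sigma\delta/2}+O(\sigma)$. It is strictly below the value $\sigma+2\delta$ given by (2) for all $\sigma,\delta>0$.

Like (1), these results assume access to the unlabeled distribution. Theorem 4 gives a polynomial-time version that uses $n$ samples and $n$ calls to $f$, and competes with $AR((1+\gamma)\epsilon)$. On a $d'$-dimensional manifold its sample size scales as $\gamma^{-d'/2}$, whatever the ambient dimension. Theorem 5 shows that this exponent is optimal for $d'<d$.

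## 2 OUR TECHNIQUES

We first explain where the factor $2$ comes from and how it can be reduced.

### 2.1 Self-training

Replacing the true labels by those of $f$ changes the adversarial risk of every classifier by at most $R(f)$. Applying this once to the output and once to an optimal classifier gives (2).

### 2.2 Hard distribution for deterministic methods

Put mass $\frac12$ on each of two points at distance $\epsilon$, and let $f$ label them differently. Suppose $g$ takes the value $y$ at their midpoint. If both true labels are $-y$, then $AR(g,\epsilon)=1$, while $R(f)=\frac12$ and the optimal adversarial risk is $0$. Hence no deterministic method improves the factor $2$.

A random constant classifier has expected adversarial risk only $\frac12$ here. But we cannot always give a connected cluster one random label, because it may consist of two heavy classes joined by a light bridge. This tension produces the tradeoff between $a$ and $b$.

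### 2.3 A game against the optimal classifier

We describe a random classifier by its probabilities of being robustly $+1$ and robustly $-1$ at each point. This is the fractional relaxation of the conflict graph used by Bhagoji et al. (2021). It can be rounded without loss by a random threshold, as in Bungert et al. (2023) and Lange et al. (2026).

We let an opponent choose the classifier we compete with. By the minimax theorem we may assume that the opponent's probabilities are known to us. We respond by passing them through one scalar function $\phi$. The main new step is the construction of $\phi$. It succeeds exactly when a family of three-point examples does not rule out $(a,b)$, which is why our upper and lower bounds coincide.

### 2.4 Samples

To pass to finite samples, we approximate the set of points that can be attacked by a member of a small finite family. Convexity bounds the size of that family.

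## 3 PRELIMINARIES

A *task* is the law of a pair $(X,Y)\in\mathbb R^d\times\{-1,1\}$, and $\mathcal D$ is the law of $X$. The task is *separable* if $Y$ is a function of $X$. Our upper bounds hold for all tasks, and our lower bounds use only separable ones.

Classifiers are Borel maps $\mathbb R^d\to\{-1,1\}$. We write $B_\epsilon(x)$ for the open Euclidean ball and $Z^\epsilon:=\bigcup_{z\in Z}B_\epsilon(z)$, always with $\epsilon>0$. Proofs not given in the text are in the appendices.

**Definition 1 (Risks).** We set
$$R(f):=\mathbb P[f(X)\ne Y],\qquad AR(g,\epsilon):=\mathbb P[\exists z\in B_\epsilon(X):g(z)\ne Y],$$
and $AR(\epsilon):=\inf_gAR(g,\epsilon)$.

The identity $AR(\epsilon)=S(2\epsilon)$ is Lemma 1 of Głuch and Urbanke (2020). We use it only to compare bounds.

**Definition 2 (Reduction).** A reduction receives $\mathcal D$, $f$ and $\epsilon$, and returns a random classifier $g$. It never sees a true label.

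**Fact 1 (Sion, 1958).** *Let $\mathcal K$ be a nonempty compact convex subset of a topological vector space. Let $J:\mathcal K\times\mathcal K\to\mathbb R$ be convex and lower semicontinuous in its first argument, and concave and upper semicontinuous in its second. Then $\min_u\sup_vJ(u,v)=\sup_v\min_uJ(u,v)$.*

## 4 ADMISSIBLE PAIRS

**Definition 3 (Admissible pair).** For $\lambda\ge1$ let
$$(a_\lambda,b_\lambda):=\begin{cases}\left(\dfrac{2\lambda^2}{\lambda^2+2\lambda-1},\ \dfrac{(\lambda+1)^2}{\lambda^2+2\lambda-1}\right),&1\le\lambda\le2,\\[3mm]\left(\dfrac{\lambda^3}{4\lambda^2-6\lambda+3},\ \dfrac{(2\lambda-1)^2}{4\lambda^2-6\lambda+3}\right),&\lambda\ge2.\end{cases}$$
A pair $(a,b)$ is *admissible* if $a\ge a_\lambda$ and $b\ge b_\lambda$ for some $\lambda\ge1$. For $\sigma,\delta>0$ let
$$\Phi(\sigma,\delta):=\inf_{\lambda\ge1}(a_\lambda\sigma+b_\lambda\delta).$$

The values $\lambda=1,2,3$ give $(1,2)$, $(\frac87,\frac97)$ and $(\frac97,\frac{25}{21})$. Every admissible pair has $a\ge1$ and $b>1$. We also need a dual curve, defined for $m\ge\frac32$:
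$$\sigma_m:=\begin{cases}\frac1{4(m-1)},&m\le2,\\[1mm] \frac1{m^2},&m\ge2,\end{cases}\qquad\qquad\delta_m:=\frac12-\frac1{2m-1}.$$

**Lemma 1.** *For $a,b\ge0$ the following are equivalent.*

1. *$(a,b)$ is admissible.*
2. *$a\sigma_m+b\delta_m\ge\frac12$ for all $m\ge\frac32$.*
3. *For all $q,q'\in[0,\frac12)$,*
$$(b-1)\left(\frac q{1-2q}+\frac{q'}{1-2q'}\right)+a\,\frac{1-q-q'}{1-q}\ge1.\tag{3}$$

*For $(a,b)=(a_\lambda,b_\lambda)$, equality holds in item 2 exactly at $m=m_\lambda:=\max\{1+\lambda/2,\lambda\}$.*

**Lemma 2.** *Every pair $\sigma,\delta>0$ can be written as $(\sigma,\delta)=\theta(\sigma_m,\delta_m)$ with $\theta>0$ and $m>\frac32$. The infimum defining $\Phi$ is attained, and $\Phi(\sigma,\delta)=\theta/2<\sigma+2\delta$. Moreover,*
$$\delta+\sqrt{\sigma\delta/2}\ \le\ \Phi(\sigma,\delta)\ \le\ \delta+\sqrt{\sigma\delta/2}+\sigma.$$

We now construct the function $\phi$ from Section 2.3.

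**Lemma 3.** *If $(a,b)$ is admissible, there is a nondecreasing $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$ and $\phi(1-s)=1-\phi(s)$ such that for all $0\le q\le s\le1$,*
$$(1-2q)\phi(q)\le(b-1)q,\tag{4}$$
$$(1-q)(\phi(s)-\phi(q))\le a(s-q).\tag{5}$$

*Proof.* For $t\in[0,\frac12)$ and $s\in[0,1]$ put
$$\psi(t):=\frac{(b-1)t}{1-2t},\qquad L_t(s):=\psi(t)+a\,\frac{s-t}{1-t},$$
$$\chi(s):=\inf\{L_t(s):0\le t\le s,\ t<\tfrac12\}.$$
Then $\chi(0)=0$, and $\chi(s)\le\psi(s)$ for $s<\frac12$. We claim that for $q\le s$,
$$0\le\chi(s)-\chi(q)\le\frac{a(s-q)}{1-\min\{q,1/2\}}.\tag{6}$$
The upper bound holds because every index $t$ allowed for $q$ is allowed for $s$, and $L_t$ has slope $a/(1-t)$. For the lower bound, take an index $t$ allowed for $s$. If $t\le q$, then $L_t(s)\ge L_t(q)\ge\chi(q)$. If $t>q$, then $L_t(s)\ge\psi(t)\ge\psi(q)\ge\chi(q)$.

Next we claim that
$$\chi(s)+\chi(1-s)\ge1.\tag{7}$$
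Take $t,t'\in[0,\frac12)$ with $t\le s\le1-t'$. The function $x\mapsto L_t(x)+L_{t'}(1-x)$ is affine. By (3) it is at least $1$ at both $x=t$ and $x=1-t'$. It is therefore at least $1$ at $x=s$, which proves (7).

In particular $\chi(\frac12)\ge\frac12$. So we may define $\phi:=\min\{\chi,\frac12\}$ on $[0,\frac12]$ and $\phi(s):=1-\phi(1-s)$ on $[\frac12,1]$. By (6), $\phi$ is nondecreasing and $2a$-Lipschitz. Also $\phi\le\chi$ on all of $[0,1]$, since for $s\ge\frac12$ we have $\phi(s)=\max\{\frac12,1-\chi(1-s)\}\le\chi(s)$ by (6) and (7).

Inequality (4) is trivial for $q\ge\frac12$. For $q<\frac12$ it follows from $\phi(q)\le\psi(q)$. For (5) there are three cases.

- If $q\ge\frac12$, it follows from the Lipschitz bound.
- If $q<\frac12$ and $\phi(q)=\chi(q)$, then $\phi(s)-\phi(q)\le\chi(s)-\chi(q)$, and (6) applies.
- If $q<\frac12$ and $\phi(q)=\frac12$, then $\phi=\frac12$ on $[q,1-q]$, so we may assume $s>1-q$. Then (6) gives
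$$\phi(s)-\phi(q)=\phi(q)-\phi(1-s)\le\chi(q)-\chi(1-s)\le\frac{a(q+s-1)}s\le\frac{a(s-q)}{1-q}.\qquad\blacksquare$$

## 5 SOFT LABELINGS

Throughout this section we fix $\mathcal D$, $f$, $\epsilon$ and an admissible pair $(a,b)$.

**Definition 4 (Soft labeling).** A soft labeling is a pair $u=(u_{+1},u_{-1})$ of Borel functions $\mathbb R^d\to[0,1]$ with the following property. For some Borel set $\Omega$ with $\mathcal D(\Omega)=1$,
$$u_{+1}(x)+u_{-1}(x')\le1\quad\text{whenever }x,x'\in\Omega\text{ and }\|x-x'\|<2\epsilon.\tag{8}$$
We denote by $\mathcal K\subseteq L^2(\mathcal D)\times L^2(\mathcal D)$ the set of soft labelings.

Every classifier $g^*$ induces a soft labeling, namely $v_y(x):=\mathbf 1[g^*\equiv y\text{ on }B_\epsilon(x)]$. These functions are indicators of closed sets. They satisfy (8) because the balls around $x$ and $x'$ intersect. By definition,
$$AR(g^*,\epsilon)=\mathbb E[1-v_Y(X)].\tag{9}$$

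**Definition 5 (Regret).** For $P,Q,p,q\in[0,1]$ let
$$F(P,Q;p,q):=1-P-a(1-p)+q\max\{0,\ a-b+P-Q\}.$$
The regret of $u\in\mathcal K$ against $v\in\mathcal K$ is
$$J(u,v):=\mathbb E\,F\big(u_{f(X)}(X),u_{-f(X)}(X);\ v_{f(X)}(X),v_{-f(X)}(X)\big).$$

The regret does not involve $Y$. It nevertheless controls the loss under the true labels.

**Lemma 4.** *For every task with marginal $\mathcal D$ and all $u,v\in\mathcal K$,*
$$\mathbb E[1-u_Y(X)]\le a\,\mathbb E[1-v_Y(X)]+b\,R(f)+J(u,v).$$

*Proof.* Bounding the maximum in $F$ from below by $0$ gives $1-P\le a(1-p)+F$. Bounding it by its other entry gives
$$a(1-q)+b+F-(1-Q)\ \ge\ ap+(1-q)(b-P+Q)\ \ge\ 0,$$
because $b\ge1$. Use the first inequality when $Y=f(X)$ and the second when $Y\ne f(X)$, and take expectations. $\blacksquare$

**Lemma 5.** *There is $u\in\mathcal K$ with $J(u,v)\le0$ for all $v\in\mathcal K$.*

*Proof.* The set $\mathcal K$ is nonempty, bounded and convex. It is also norm closed: pass to an almost everywhere convergent subsequence, and intersect the convergence set with the countably many sets $\Omega$. Hence $\mathcal K$ is weakly compact.

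The function $J$ is norm continuous, convex in $u$ and affine in $v$. It is therefore weakly lower semicontinuous in $u$ and weakly continuous in $v$. By Fact 1 it suffices to find, for each $v\in\mathcal K$, some $u\in\mathcal K$ with $J(u,v)\le0$.

Take $u_y:=\phi\circ v_y$, with $\phi$ from Lemma 3. If $p+q\le1$, then $\phi(p)\le\phi(1-q)=1-\phi(q)$. So $u\in\mathcal K$.

Now fix $x\in\Omega$ and let $p:=v_{f(x)}(x)$, $q:=v_{-f(x)}(x)$ and $s:=1-p$. By (8) with $x'=x$ we have $q\le s$. Since $\phi(p)=1-\phi(s)$, the value $F(\phi(p),\phi(q);p,q)$ is the larger of $\phi(s)-as$ and
$$\big[(1-q)(\phi(s)-\phi(q))-a(s-q)\big]+\big[(1-2q)\phi(q)-(b-1)q\big].$$
The first quantity is nonpositive by (5) applied to the pair $(0,s)$. The second is nonpositive by (5) and (4). $\blacksquare$

## 6 FROM A SOFT LABELING TO A CLASSIFIER

The reduction rounds the soft labeling of Lemma 5 with a single random number.

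> **Algorithm 1** Robustify$(f,\mathcal D,\epsilon,a,b)$
>
> 1. Find $u\in\mathcal K$ with $\sup_{v\in\mathcal K}J(u,v)\le0$. Let $\Omega$ be its set from Definition 4.
> 2. Draw $t$ uniformly from $[0,1]$ and let $A:=\{x\in\Omega:u_{+1}(x)>t\}$.
> 3. Return the classifier $g$ that equals $+1$ on $A^\epsilon$ and $-1$ elsewhere.

The threshold is drawn once. After that $g$ is an ordinary deterministic classifier, and the adversary may know it completely.

**Lemma 6.** *The output of Algorithm 1 satisfies $\mathbb E_t\,AR(g,\epsilon)\le\mathbb E[1-u_Y(X)]$.*

*Proof.* Let $x\in\Omega$. If $t<u_{+1}(x)$, then $x\in A$, so $g\equiv+1$ on $B_\epsilon(x)$. If $t\ge1-u_{-1}(x)$, then by (8) no point of $A$ is at distance less than $2\epsilon$ from $x$, so $g\equiv-1$ on $B_\epsilon(x)$. Thus for each $y$ we have $g\equiv y$ on $B_\epsilon(x)$ with probability at least $u_y(x)$. Integrating over $(X,Y)$ gives the claim. $\blacksquare$

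## 7 MAIN RESULTS

**Theorem 1.** *Let $(a,b)$ be admissible. For every task, every classifier $f$ and every $\epsilon>0$, the output of Algorithm 1 satisfies*
$$\mathbb E\,AR(g,\epsilon)\ \le\ a\,AR(\epsilon)+b\,R(f).$$

*Proof.* Combine Lemmas 4, 5 and 6, taking for $v$ the soft labeling of an arbitrary classifier $g^*$. Then use (9) and take the infimum over $g^*$. $\blacksquare$

For example, $\lambda=2$ replaces (1) by
$$\mathbb E\,AR(g,\epsilon)\le\tfrac87\,S(2\epsilon)+\tfrac97\,R(f),$$
with no assumption on the dimension or on the support. The next theorem shows that no other pairs are possible, even in one dimension and even against a somewhat weaker benchmark.

**Theorem 2.** *Let $d\ge1$, $a,b\ge0$ and $\epsilon\le r<2\epsilon$. Suppose a reduction guarantees $\mathbb E\,AR(g,\epsilon)\le a\,AR(r)+b\,R(f)$ for all $f$ and all separable tasks supported on at most three points. Then $(a,b)$ is admissible. If the reduction is deterministic, then also $b\ge2$.*

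Nonlinear bounds do no better than the best linear one.

**Theorem 3.** *For all $d\ge1$ and $\epsilon,\sigma,\delta>0$,*
$$\inf_{\text{reductions}}\ \ \sup_{AR(\epsilon)\le\sigma,\ R(f)\le\delta}\ \mathbb E\,AR(g,\epsilon)=\min\left\{\tfrac12,\ \Phi(\sigma,\delta)\right\}.$$
*The supremum is over tasks and classifiers $f$. The value is the same if only separable tasks are allowed.*

Theorems 2 and 3 are proved in Appendix A. Two special cases of the characterization follow.

**Corollary 1.** *The least $c$ for which $c\,(AR(\epsilon)+R(f))$ can be guaranteed is $(12+5\sqrt5)/19$. For every $\eta>0$ one can guarantee*
$$\mathbb E\,AR(g,\epsilon)\le(1+\eta)R(f)+\Big(1+\frac1{8\eta}\Big)AR(\epsilon),$$
*and the coefficient of $AR(\epsilon)$ cannot be lowered below $\frac1{8\eta}$.*

*Proof.* For $\lambda=(3+\sqrt5)/2$ we have $a_\lambda=b_\lambda=(12+5\sqrt5)/19$. Any smaller $c$ violates item 2 of Lemma 1 at $m_\lambda$.

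We have $\frac\sigma{8\eta}+\eta\delta\ge\sqrt{\sigma\delta/2}$. So by the upper bound in Lemma 2, the pair $(1+\frac1{8\eta},1+\eta)$ satisfies item 2 of Lemma 1. Conversely, if $(a,1+\eta)$ is admissible, then $8\eta^2a+1+\eta\ge\Phi(8\eta^2,1)\ge1+2\eta$, so $a\ge\frac1{8\eta}$. $\blacksquare$

**Remark 1.** The proofs of Theorems 1–3 work for every norm on $\mathbb R^d$. The attack used against randomized reductions does not depend on $g$. Hence the same pairs and the same minimax value are optimal against the *oblivious* adversary of Głuch and Urbanke (2020), for which they proved (1) with $\sqrt d$ in place of $d$.

## 8 COMPUTING $g$ FROM SAMPLES

Now suppose we have only $n$ independent samples from $\mathcal D$. As in tolerant robust learning (Ashtiani et al., 2023; Bhattacharjee et al., 2023), we compete with the optimum at a larger radius $r:=(1+\gamma)\epsilon$, where $\gamma>0$.

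Let $\hat g$ be the output of Algorithm 1 run on the empirical distribution with radius $r$. Computing it takes $n$ calls to $f$ and one linear program with $O(n^2)$ variables (Appendix B).

### 8.1 Upper bound

**Definition 6 (Entropy of a support).** For $M\subseteq\mathbb R^d$ let $H(M)$ be the least value of $\ln|\mathcal T|$ over finite families $\mathcal T$ of Borel sets with the following property. For every $Z\subseteq\mathbb R^d$ there is $T\in\mathcal T$ with $Z^\epsilon\cap M\subseteq T\subseteq Z^r$. If there is no such family, $H(M):=\infty$.

A *$d'$-dimensional patch* is the image of a $C^2$ map $\xi:[0,\epsilon]^{d'}\to\mathbb R^d$ with $\|\partial_e\xi\|\le1$ and $\|\partial_e^2\xi\|\le1/\epsilon$ for all unit vectors $e$. A fixed compact $C^2$ submanifold of dimension $d'$ is covered by $O(\epsilon^{-d'})$ patches as $\epsilon\to0$.

**Lemma 7.** *The following bounds hold, with constants that depend only on their subscripts.*

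1. *If $M$ is covered by $N$ sets of diameter at most $\gamma\epsilon$, then $H(M)\le N\ln2$.*
2. *If $\gamma\le1$ and $M$ is covered by $N$ patches of dimension $d'$, then $H(M)\le C_{d'}N\gamma^{-d'/2}$.*
3. *If $\gamma\le1$, $d\ge2$ and $M$ is covered by $N$ balls of radius $\epsilon$, then $H(M)\le C_dN\gamma^{-(d-1)/2}$.*

**Theorem 4.** *Let $(a,b)$ be admissible and let $H:=H(\operatorname{supp}\mathcal D)$. In expectation over the samples and the threshold,*
$$\mathbb E\,AR(\hat g,\epsilon)\le\left(\sqrt{a\,AR((1+\gamma)\epsilon)+b\,R(f)}+\sqrt{\frac{4H+2}n}\right)^2.$$

The algorithm does not need to know $H$ or any cover of the support.

For comparison, take $\lambda=2$ and use $(x+y)^2\le\frac32x^2+3y^2$. With $N$ as in item 1 of Lemma 7, $n=O(N/\alpha)$ samples then give
$$\mathbb E\,AR(\hat g,\epsilon)\le\tfrac{12}7\,S(2(1+\gamma)\epsilon)+\tfrac{27}{14}\,R(f)+\alpha.$$
The sampled version of (1), Theorem 4 of Głuch and Urbanke (2020), corresponds to $\gamma$ of order $d/\alpha$. It has additional logarithmic factors in the sample size and unspecified constants in the risk. Here any $\gamma>0$ is allowed, with smaller $\gamma$ costing more samples.

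### 8.2 Lower bound

**Theorem 5.** *Let $1\le d'\le d-1$, $N\ge4$, $0<\gamma\le1$ and $n\ge0$. Consider any algorithm that draws $n$ samples and has unlimited access to $f$. There are a classifier $f$ and a separable task with $R(f)=AR((1+\gamma)\epsilon)=0$ on which*
$$\mathbb E\,AR(g,\epsilon)\ge c_{d'}\min\left\{1,\frac{N\gamma^{-d'/2}}{n+1}\right\},$$
*where $c_{d'}>0$ depends only on $d'$. The support of this task is covered by $N$ patches of dimension $d'$, and also by $N$ balls of radius $\epsilon$.*

So in the noiseless case $R(f)=AR(r)=0$, Theorem 4 has the optimal dependence on $N$, $\gamma$ and $n$. This holds under item 2 of Lemma 7 when $d'<d$, and under item 3 by taking $d'=d-1$. Letting $\gamma\to0$ shows that for $d\ge2$ some slack in the radius is necessary with finitely many samples.

## 9 THOUGHT EXPERIMENTS

We revisit the two examples of Głuch and Urbanke (2020).

### 9.1 Concentric spheres

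The classes are uniform on the spheres of radii $1$ and $1.3$ (Gilmer et al., 2018), so $AR(\epsilon)=0$ for $\epsilon\le0.15$. Bound (1) gives $2R(f)+O(\epsilon d)$, and (2) gives $2R(f)$. Corollary 1 gives $(1+\eta)R(f)$ for every $\eta>0$ and every $\epsilon\le0.15$. The sample size that Theorem 4 asks for in this example is exponential in $d$.

### 9.2 Intersecting circles

The classes are uniform on two crossing unit circles in $\mathbb R^d$, so $AR(\epsilon)=\Theta(\epsilon)$ for small $\epsilon$. Suppose we know that $R(f)\le\delta$. The manifold version of (1), with the best $\alpha$, gives $2\delta+O(\sqrt\epsilon)$.

For $\gamma=1$ we have $H=O(1/\epsilon)$. By Theorem 4 and Lemma 2, $n=\lceil\epsilon^{-2}\rceil$ samples give
$$\mathbb E\,AR(\hat g,\epsilon)\le\delta+O\big(\sqrt{\delta\epsilon}+\epsilon\big)$$
in every ambient dimension.

## 10 OPEN PROBLEMS & RESEARCH DIRECTIONS

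Theorem 2 covers benchmarks $AR(r)$ with $r<2\epsilon$. For larger $r$ smaller constants may be possible, and we do not know the optimal region.

With three or more classes a single threshold no longer rounds a soft labeling. It would be interesting to find the optimal curve in that case.

Theorem 5 matches the term $H/n$ in Theorem 4. We have not shown that the cross term obtained by expanding the square is necessary for every admissible pair.

## A Hard distributions

### A.1 Three points

We use a change of variables, which is also needed for Lemma 1. For $q,q'\in[0,\frac12)$ put
$$U:=\frac1{1-2q'},\qquad V:=1+\frac1{1-2q},\qquad m:=\frac{U+V}2.$$
Then $(U,V)$ ranges over $[1,\infty)\times[2,\infty)$. Substituting $q'=\frac{U-1}{2U}$ and $1-q=\frac V{2(V-1)}$ gives
$$\frac q{1-2q}+\frac{q'}{1-2q'}=m-\frac32=(2m-1)\delta_m,\qquad\frac{1-q-q'}{1-q}=\frac{2m-1}{UV}.\tag{10}$$
For fixed $m\ge\frac32$, the least value of $1/(UV)$ is $\sigma_m$. It is attained at $V=\max\{2,m\}$.

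**Lemma 8.** *Let $m\ge\frac32$ and $\epsilon\le r<2\epsilon$. There are a distribution $\mathcal D$ on at most three points, a classifier $f$ and a random ground truth $h$ such that the tasks $Y=h(X)$ satisfy*
$$\mathbb E_h\,AR(r)\le\sigma_m,\qquad\mathbb E_h\,R(f)=\delta_m,\qquad\mathbb E_h\,AR(g,\epsilon)\ge\tfrac12\ \text{ for every fixed }g.$$

*Proof.* Choose $q,q'$ with $U+V=2m$ and $1/(UV)=\sigma_m$. Place $x_1,x_2,x_3$ in this order on a line, with consecutive distances $r$. Give them masses
$$w_2=\frac1{(1-q)(2m-1)},\qquad w_1=\frac q{1-2q}\,w_2,\qquad w_3=\frac{1-q}{1-2q'}\,w_2.$$
The masses sum to $w_2(1-q)(U+V-1)=1$. Let $f=-1$ on $B_r(x_3)$ and $f=+1$ elsewhere. Let $h\equiv-1$ with probability $q$, let $h\equiv+1$ with probability $q'$, and let $h=f$ otherwise.

If $h$ is constant, then $AR(r)=0$. If $h=f$, then $AR(r)\le AR(f,r)\le w_2$. So by (10),
$$\mathbb E_h\,AR(r)\le(1-q-q')w_2=\sigma_m,\qquad\mathbb E_h\,R(f)=q(w_1+w_2)+q'w_3=\delta_m.$$

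For the last claim we transport the two classes onto the same measure, as in Bhagoji et al. (2019). Let $z$ be the midpoint of $x_1,x_2$ and $z'$ the midpoint of $x_2,x_3$. The adversary moves $x_1$ to $z$ and $x_3$ to $z'$. It moves $x_2$ to $z$ if its label is $-1$, and to $z'$ otherwise. Every move has length $r/2<\epsilon$.

On average over $h$, the point $z$ receives mass $(1-q)w_1$ with label $+1$ and mass $q(w_1+w_2)$ with label $-1$. The point $z'$ receives mass $(1-q)w_2+q'w_3$ with label $+1$ and mass $(1-q')w_3$ with label $-1$. By the choice of $w_1$ and $w_3$, the two masses are equal at each point. Hence every $g$ errs with probability $\frac12$. $\blacksquare$

### A.2 Proof of Theorem 2

Run the reduction on the instance of Lemma 8. Its output is independent of $h$. Averaging its guarantee over $h$ gives $\frac12\le a\sigma_m+b\delta_m$. This holds for every $m\ge\frac32$, so $(a,b)$ is admissible by Lemma 1. The claim about deterministic reductions is the example of Section 2.2, in which $AR(r)=0$ for every $r$. $\blacksquare$

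### A.3 Proof of Theorem 3

A uniformly random constant classifier achieves $\frac12$. Theorem 1 with the minimizing $\lambda$ achieves $\Phi(\sigma,\delta)$.

For the lower bound, use Lemma 2 to write $(\sigma,\delta)=\theta(\sigma_m,\delta_m)$, so that $\Phi(\sigma,\delta)=\theta/2$. Fix $0<\theta'<\min\{1,\theta\}$. Take $k$ copies of the instance of Lemma 8 with $r=\epsilon$, at mutual distances greater than $4\epsilon$. Give each copy mass $\theta'/k$ and an independent ground truth. Put the remaining mass on one more distant point, which $f$ labels correctly.

On average over the ground truths, every reduction has adversarial risk at least $\theta'/2$. Classifiers can be chosen separately around each copy. So $R(f)$ and $AR(\epsilon)$ are at most $\theta'$ times averages of $k$ i.i.d. variables in $[0,1]$, whose means are at most $\delta_m$ and $\sigma_m$ respectively.

Since $\theta'<\theta$, the law of large numbers gives $R(f)\le\delta$ and $AR(\epsilon)\le\sigma$ with probability $1-o(1)$ as $k\to\infty$. Hence some ground truth satisfies both constraints and forces $\mathbb E\,AR(g,\epsilon)\ge\theta'/2-o(1)$. Let $k\to\infty$ and then $\theta'\to\min\{1,\theta\}$. $\blacksquare$

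### A.4 Proof of Theorem 5

We use a geometric instance of the robust shattering argument of Montasser et al. (2019).

Take $\lfloor N/2\rfloor$ cubes of side $\epsilon/\sqrt{d'}$ in $\mathbb R^{d'}$, at mutual distances at least $4\epsilon$. In each cube place a grid of spacing $4\sqrt\gamma\,\epsilon$, starting at a corner. This gives points $w_1,\dots,w_k$, where
$$k\ge\max\big\{2,\ \lfloor N/2\rfloor(16d'\gamma)^{-d'/2}\big\}.$$
Regard them as points of the hyperplane $\{x_d=0\}\subseteq\mathbb R^d$.

Let $\ell:=\epsilon\sqrt{1-\gamma/2}$. Draw independent uniform signs $s_i$, and set $x^{(i)}:=w_i+s_i\ell e_d$. Let both $f$ and the ground truth equal $+1$ on $\{x_d>0\}$ and $-1$ elsewhere. Give mass $p:=1/\max\{k,n+1\}$ to each of $x^{(1)},\dots,x^{(k-1)}$, and the remaining mass to $x^{(k)}$.

The support lies in at most $N$ translated cubes, each of which is contained in one patch and in one ball of radius $\epsilon$. Clearly $R(f)=0$. Points with opposite labels have squared distance at least
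$$16\gamma\epsilon^2+4\ell^2=(4+14\gamma)\epsilon^2\ge4(1+\gamma)^2\epsilon^2,$$
so $AR((1+\gamma)\epsilon)=0$.

The classifier $f$ does not depend on the signs. So if index $i$ is not sampled, $g(w_i)$ is independent of $s_i$. Since $w_i\in B_\epsilon(x^{(i)})$, the adversarial risk averaged over the signs is at least
$$\frac12(k-1)\,p\,(1-p)^n\ \ge\ \frac1{4e}\min\Big\{1,\frac k{n+1}\Big\}.$$
Some choice of signs attains at least this average. $\blacksquare$

## B Running time discussion

Let $x_1,\dots,x_k$ be the distinct sample points. Let $\mu_i$ be their empirical masses, and let $f_i:=f(x_i)$. Put $E:=\{(i,j):\|x_i-x_j\|<2r\}$, which includes all pairs $(i,i)$. A soft labeling is now a nonnegative vector with $u_{+1,i}+u_{-1,j}\le1$ for all $(i,j)\in E$.

For fixed $u$, maximizing $J(u,v)$ over $v$ is a linear program. Its dual has a variable $\pi_{ij}\ge0$ for each $(i,j)\in E$. Write $\Pi_{+1,i}:=\sum_j\pi_{ij}$ and $\Pi_{-1,i}:=\sum_j\pi_{ji}$. By duality, $\max_vJ(u,v)\le0$ holds if and only if some $\pi\ge0$ satisfies
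$$\Pi_{f_i,i}\ge a\mu_i,\qquad\Pi_{-f_i,i}\ge\mu_i(a-b+u_{f_i,i}-u_{-f_i,i})\qquad\text{for all }i,$$
$$\sum_{(i,j)\in E}\pi_{ij}\le a-1+\sum_i\mu_iu_{f_i,i}.$$

These constraints are jointly linear in $(u,\pi)$, and they are feasible by Lemma 5. For rational $a,b$, Step 1 of Algorithm 1 therefore takes polynomial time. Evaluating $\hat g(z)$ amounts to checking whether some point of $A$ is at distance less than $r$ from $z$. This takes $O(nd)$ operations and no further calls to $f$.

## C Omitted proofs

### C.1 Proofs of Section 4

**Proof of Lemma 1.** Put $\kappa(m):=(2m-1)\sigma_m$ and
$$G(m):=(b-1)\big(m-\tfrac32\big)+a\,\kappa(m).$$
By (10) and the minimization following it, item 3 says that $G\ge1$ on $[\frac32,\infty)$. Since $G(m)-1=(2m-1)(a\sigma_m+b\delta_m-\frac12)$, items 2 and 3 are equivalent.

We have $\kappa'(m)=-\frac1{4(m-1)^2}$ on $[\frac32,2]$ and $\kappa'(m)=-\frac{2(m-1)}{m^3}$ on $[2,\infty)$. This derivative is continuous and strictly increasing, so $\kappa$ is strictly convex.

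Let $(a,b)=(a_\lambda,b_\lambda)$. We check that $G(m_\lambda)=1$ and $G'(m_\lambda)=0$.

- For $\lambda\le2$, let $D:=\lambda^2+2\lambda-1$. Then $b-1=2/D=a/\lambda^2=-a\kappa'(m_\lambda)$, and $G(m_\lambda)=[(\lambda-1)+\lambda(\lambda+1)]/D=1$.
- For $\lambda\ge2$, let $D:=4\lambda^2-6\lambda+3$. Then $b-1=2(\lambda-1)/D=-a\kappa'(m_\lambda)$, and $G(m_\lambda)=[(\lambda-1)(2\lambda-3)+\lambda(2\lambda-1)]/D=1$.

By strict convexity, $G\ge1$ with equality only at $m_\lambda$. Since $G$ is nondecreasing in $a$ and $b$, item 1 implies item 2.

Conversely, suppose $G\ge1$. Then $a=G(\frac32)\ge1$. If $a=1$, we must have $0\le G'(\frac32)=b-2$, so $(a,b)$ dominates $(a_1,b_1)$. If $a>1$, then $a=a_\lambda$ for some $\lambda>1$, because $a_\lambda$ is continuous and unbounded with $a_1=1$. Since $m_\lambda>\frac32$, the inequality $G(m_\lambda)\ge1$ forces $b\ge b_\lambda$. $\blacksquare$

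**Proof of Lemma 2.** The ratio $\delta_m/\sigma_m$ increases continuously from $0$ to $\infty$, which gives the representation. Choose $\lambda$ with $m_\lambda=m$. By Lemma 1, this $\lambda$ attains the infimum and $\Phi(\sigma_m,\delta_m)=\frac12$. Since $m\ne m_1$, the same lemma gives $\sigma_m+2\delta_m>\frac12$.

By homogeneity it remains to show that
$$\sqrt{\sigma_m\delta_m/2}\ \le\ \frac1{2m-1}\ \le\ \sigma_m+\sqrt{\sigma_m\delta_m/2}.$$

Suppose $m\le2$. Then $\sigma_m\delta_m\le\frac1{12}$ and $\frac1{2m-1}\ge\frac13$, which gives the left inequality. The right one follows from $\frac1{2m-1}-\sigma_m=2\sigma_m\delta_m\le\sqrt{\sigma_m\delta_m/2}$.

Suppose $m\ge2$. Then $\sqrt{\sigma_m\delta_m/2}\le\frac1{2m}$, which gives the left inequality. We have $\frac1{2m-1}-\sigma_m=\frac{(m-1)^2}{m^2(2m-1)}$. After squaring and setting $x:=m-1$, the right inequality becomes $4x^4\le(x+1)^2(4x^2-1)$. This is the same as $8x^3+3x^2-2x-1\ge0$, which holds for $x\ge1$. $\blacksquare$

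### C.2 Proofs of Section 8

**Fact 2 (Bronshtein, 1976).** *Let $0<\tau\le1$.*

- *The convex functions on $[0,1]^k$ that are $L$-Lipschitz and bounded by $L$ in absolute value have a $\tau$-cover in the supremum norm of size at most $\exp(C_{k,L}\,\tau^{-k/2})$.*
- *For $d\ge2$, the nonempty compact convex subsets of a closed ball of radius $2$ in $\mathbb R^d$ have a $\tau$-cover in the Hausdorff metric of size at most $\exp(C_d\,\tau^{-(d-1)/2})$.*

**Proof of Lemma 7.** Rescale so that $\epsilon=1$.

*Item 1.* Replace the covering sets by their closures, and let $\mathcal T$ consist of all their unions. Given $Z$, take the union of those sets that meet $Z^1$.

*Item 2.* Taking unions shows that $H(M\cup M')\le H(M)+H(M')$, so it suffices to treat one patch $\xi$. Discard the points of $Z$ at distance at least $1$ from the patch. If none remain, use $T=\emptyset$.

Otherwise $\|\xi(w)-z\|\le D:=1+\sqrt{d'}$ for all $w$ and all $z\in Z$. The second directional derivatives of $w\mapsto\|\xi(w)-z\|^2$ are then at most $2+2D$. Hence
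$$c(w):=(1+D)\|w\|^2-\operatorname{dist}(\xi(w),Z)^2$$
is a supremum of convex functions, and so is convex. It is bounded and Lipschitz with constants that depend only on $d'$.

Choose $\tilde c$ with $\|\tilde c-c\|_\infty\le\gamma$ from the cover in Fact 2. Let $T$ be the closure of
$$\xi\big(\{w:(1+D)\|w\|^2-\tilde c(w)\le1+\gamma\}\big).$$
Every point of the patch that lies in $Z^1$ belongs to $T$. Every point of $T$ has squared distance at most $1+2\gamma<(1+\gamma)^2$ from $Z$. The set $T$ is determined by $\tilde c$, which gives the bound.

*Item 3.* Only the part of $Z$ inside $M^1$ matters, and $M^1$ is covered by $9^dN$ closed balls of radius $\frac12$. We treat the part of $Z$ in each ball separately and take unions, using $\emptyset$ for empty parts. So assume that $Z\ne\emptyset$ and that $\|z\|\le\frac12$ for all $z\in Z$.

Let $\iota(x):=x/\|x\|^2$ and $t\in[1,2]$. For $x\ne0$, expanding the square shows that $\|x-z\|\ge t$ if and only if $\iota(x)$ lies in the closed ball $D_t(z)$ with
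$$\text{center }-\frac z{t^2-\|z\|^2}\qquad\text{and radius }\frac t{t^2-\|z\|^2}.$$
Thus a point $x\ne0$ lies outside $Z^t$ exactly when $\iota(x)\in K_t:=\bigcap_{z\in Z}D_t(z)$. The set $K_t$ is compact and convex. It contains $0$ and lies in the closed ball of radius $2$ about $0$.

The radius of $D_1(z)$, minus the radius of $D_{1+\gamma}(z)$, minus the distance between their centers, equals
$$\frac1{1+\|z\|}-\frac1{1+\gamma+\|z\|}\ \ge\ \frac\gamma4.$$
So $K_1$ contains the closed $\gamma/4$-neighborhood of $K_{1+\gamma}$.

From the cover in Fact 2, choose a set within Hausdorff distance $\gamma/8$ of $K_{1+\gamma}$. Let $K$ be its closed $\gamma/8$-neighborhood. Then $K_{1+\gamma}\subseteq K\subseteq K_1$. Since $0\in Z^1$, the set $T:=\{0\}\cup\{x\ne0:\iota(x)\notin K\}$ satisfies $Z^1\subseteq T\subseteq Z^{1+\gamma}$. It is determined by the chosen element of the cover, which gives the bound. $\blacksquare$

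**Proof of Theorem 4.** Attach to the samples $X_i$ their unseen labels $Y_i$, and mark risks under the resulting empirical task with a hat. Theorem 1 applies to this task at radius $r$. We have $\mathbb E\,\widehat R(f)=R(f)$ and
$$\mathbb E\,\widehat{AR}(r)\le\inf_{g^*}\mathbb E\,\widehat{AR}(g^*,r)=AR(r).$$
Therefore
$$\mathbb E\,\widehat{AR}(\hat g,r)\le a\,AR(r)+b\,R(f).\tag{11}$$

We may assume that $H<\infty$. Let $\mathcal T$ attain $H$. For each of the $e^{2H}$ pairs $(T_{+1},T_{-1})\in\mathcal T^2$, let $p$ be the probability of the event $X\in T_Y$, and let $\hat p$ be its empirical frequency. Let $\Delta$ be the largest value of $\max\{0,\sqrt p-\sqrt{\hat p}\}$ over all pairs.

If $\sqrt p-\sqrt{\hat p}\ge s>0$, then $p-\hat p\ge s\sqrt p$. By the multiplicative Chernoff bound this has probability at most $e^{-ns^2/2}$. A union bound gives
$$\mathbb E\,\Delta^2\le\int_0^\infty\min\{1,e^{2H-nx/2}\}\,dx=\frac{4H+2}n.\tag{12}$$

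Now take any classifier $g$ and put $Z_y:=\{z:g(z)\ne y\}$. For each $y$ choose $T_y\in\mathcal T$ with $Z_y^\epsilon\cap\operatorname{supp}\mathcal D\subseteq T_y\subseteq Z_y^r$. For this pair, $AR(g,\epsilon)\le p$ and $\hat p\le\widehat{AR}(g,r)$. So simultaneously for all $g$,
$$\sqrt{AR(g,\epsilon)}\le\sqrt{\widehat{AR}(g,r)}+\Delta.$$
Apply this to $\hat g$, take $L^2$ norms, and use (11) and (12). $\blacksquare$
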